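# Limits of sequential optimality conditions along the Pareto frontier for convex and fractional vector minimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential optimality conditions characterize approximate weakly efficient solutions without constraint qualifications. We ask how small their error, complementarity included, can be made in terms of the size $M$ of the multipliers, when these must vary continuously along the weak Pareto frontier. We consider $s\ge2$ objectives ordered componentwise and continuous data on a bounded closed convex subset of a reflexive Banach space. For convex problems and nondecreasing $\omega\ge1$, an error $o(1/\omega(M))$ can always be reached if and only if $\int_1^\infty dt/(t\,\omega(t)^{(s+1)/2})=\infty$. For convex–concave ratios with nonnegative numerators and denominators bounded above and away from zero, the same test with exponent $s$ is sufficient, but the convex test is not. A single linear ratio, with denominator arbitrarily close to $1$, raises the critical exponent by at least an absolute constant.

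**AMS subject classifications (2020):** Primary 90C29; Secondary 90C32, 90C46.

**Keywords:** Vector optimization; Sequential optimality conditions; Growth of multipliers; Fractional programming.

## 1 Introduction

A multiobjective program is usually solved for a whole range of trade-offs, for instance by following solutions and their multipliers along the Pareto frontier [9]. When constraint qualifications fail, exact multipliers need not exist, and they are replaced by sequences of approximate ones.

Such sequential conditions were obtained for convex programs by Thibault [15], by Jeyakumar, Lee, and Dinh [10], and by Boţ, Csetnek, and Wanka [3]. Andreani, Martínez, and Svaiter [1] studied smooth programs under the requirement that the products of multipliers and constraint values tend to zero; see [13] for recent developments and [8] for multiobjective versions. Ed-dahdah, Laghdir, Echchaabaoui, and Mabrouk [6] characterized the weakly and properly $\varepsilon$-efficient solutions of convex vector problems with several cone constraints. By Dinkelbach's transformation [4], they derived conditions of the same form for weak $\varepsilon$-efficiency in the problem

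$$(P)\qquad \begin{cases}\min\ r(x):=\left(\dfrac{f_1(x)}{g_1(x)},\dots,\dfrac{f_s(x)}{g_s(x)}\right)\\ x\in C,\\ h_i(x)\in-Z_i^+\quad(i=1,\dots,p).\end{cases}$$

The results of [6] treat one Dinkelbach level $r(\bar x)-\varepsilon$ at a time and do not bound the multipliers. Our purpose is to find out how far they can be improved in both respects at once. We work with bounded $C$, continuous data, and a Lagrangian form of the conditions that includes complementarity (assumption (H) and Definition 1).

For one level at a time, Struwe's monotonicity trick [14] gives an error $\delta$ with multipliers of size $\exp(O(1/\delta))$. We show that continuity in the level costs much more. For convex problems, the size $\exp(\delta^{-(s+1)/2})$ suffices, and the exponent is optimal; in fact we give an exact integral test. For fractional problems, $\exp(\delta^{-s})$ suffices, and $\exp(c\,\delta^{-(s+1)/2-\gamma})$ can be necessary, where $\gamma>0$ is an absolute constant. Thus the fractional problem is convex at each level and yet does not inherit the convex rate. We do not determine the exact fractional exponent. We know of no earlier bounds of this kind for continuous families of multipliers.

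The upper bound combines the monotonicity trick with a cap estimate familiar from the approximation of convex bodies [5, 11]. The fractional example gains a constant factor at each of many scales, an idea suggested by the vertical curves of anomalous dimension in the Heisenberg group [2]. No result of these works is needed in the proofs.

Section 2 fixes the setting, and Section 3 proves the upper bounds. Section 4 gives a general construction for lower bounds and settles the convex case. Section 5 treats fractional problems and ends with an example.

## 2 Notations, definitions, and preliminaries

Let $s\ge2$ and $\mathbb N=\{0,1,\dots\}$. We write $|\cdot|$ for the Euclidean norm, $\mathbf 1=(1,\dots,1)$, $\operatorname{pr}$ for the orthogonal projection of $\mathbb R^s$ onto $\mathbf 1^\perp$, and $\mathcal Y=\{y\in\mathbb R^s_+:\sum_jy_j=1\}$. Our standing assumption is the following.

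**(H)** The set $C$ is a bounded closed convex subset of a reflexive Banach space $X$. Each $Z_i^+$ is a closed convex cone in a Banach space $Z_i$, and $h_i:X\to Z_i$ is continuous and $Z_i^+$-convex. The functions $f_j,-g_j:X\to\mathbb R$ are continuous and convex. On $C$ we have $f_j\ge0$ and $1/G\le g_j\le G$ for some $G\ge1$. The feasible set $S$ of $(P)$ is nonempty.

We call $(P)$ *convex* if $g_1=\dots=g_s=1$ on $C$. Let $(Z_i^+)^*$ be the cone of continuous linear functionals that are nonnegative on $Z_i^+$. The function

$$\pi(x):=\sum_i\operatorname{dist}(h_i(x),-Z_i^+)=\max\Big\{\sum_i\langle z_i^*,h_i(x)\rangle: z_i^*\in(Z_i^+)^*,\ \|z_i^*\|\le1\Big\}$$

is continuous and convex. For $a\in\mathbb R^s$ and $t\ge1$, consider the Pascoletti–Serafini scalarization [12] and its penalized version,

$$\varphi_\infty(a)=\inf_{x\in S}\max_j\,(r_j(x)-a_j),\qquad \varphi_t(a)=\inf_{x\in C}\max_j\Big(\frac{f_j(x)+t\pi(x)}{g_j(x)}-a_j\Big).$$

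For $1\le t\le\infty$, these functions are finite, $1$-Lipschitz in $a$, and nondecreasing in $t$. Moreover,

$$\varphi_t(a+\tau\mathbf 1)=\varphi_t(a)-\tau,\qquad a+\varphi_t(a)\mathbf 1\in\mathbb R^s_+.$$

A point $\bar x\in S$ is *weakly $\varepsilon$-efficient* if no $x\in S$ satisfies $r_j(x)<r_j(\bar x)-\varepsilon_j$ for all $j$, that is, if $\varphi_\infty(r(\bar x)-\varepsilon)\ge0$. The critical tolerances $\varepsilon$ are therefore those for which $r(\bar x)-\varepsilon$ lies on the *weak Pareto frontier*

$$\mathcal F:=\{a\in\mathbb R^s:\varphi_\infty(a)=0\},$$

which is the boundary of $r(S)+\mathbb R^s_+$.

**Definition 1.** A *certificate* is a tuple $\mathbf c=(\nu,x,y,z^*)\in\mathbb R^s\times C\times\mathcal Y\times\prod_i(Z_i^+)^*$. Its *level* is $\nu$, its *size* is $M(\mathbf c)=\max\{1,\|z_1^*\|,\dots,\|z_p^*\|\}$, and its Lagrangian is

$$L_{\mathbf c}(u)=\sum_jy_j\big(f_j(u)-\nu_jg_j(u)\big)+\sum_i\langle z_i^*,h_i(u)\rangle .$$

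Its *error* $e(\mathbf c)$ is the least $e\ge0$ such that

- (E1) $L_{\mathbf c}(u)\ge-e$ for all $u\in C$;
- (E2) $f_j(x)-\nu_jg_j(x)\le e$ for all $j$;
- (E3) $\pi(x)\le e$;
- (E4) $\sum_i|\langle z_i^*,h_i(x)\rangle|\le e$.

Condition (E1) is the form taken by the sum of the subgradient inequalities in [6, Theorem 5]. The other conditions say that $x$ nearly attains the level, is nearly feasible, and is nearly complementary. They give $L_{\mathbf c}(x)\le2e$, so $x$ minimizes the Lagrangian on $C$ up to $3e$.

**Definition 2.** Let $\omega:[1,\infty)\to[1,\infty)$ be nondecreasing. A *continuous family* on $E\subset\mathcal F$ is a norm-continuous map $a\mapsto\mathbf c(a)$ from $E$ to the set of certificates.

- $(P)$ *admits the rate* $\omega$ if every nonempty compact $E\subset\mathcal F$ carries continuous families $\mathbf c_n$, with levels $\nu_n$, such that
$$\sup_{a\in E}\big\{|\nu_n(a)-a|+e(\mathbf c_n(a))\,\omega(M(\mathbf c_n(a)))\big\}\longrightarrow0 .$$
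- $(P)$ *obstructs the rate* $\omega$ if there are a nonempty compact $E\subset\mathcal F$ and $c>0$ such that every continuous family on $E$ with $\sup_E|\nu(a)-a|\le1$ contains a certificate with $e\,\omega(M)\ge c$.

A problem that obstructs a rate does not admit it. From now on, $\omega$ is as in Definition 2, and

$$\mathcal I_q(\omega):=\int_1^\infty\frac{dt}{t\,\omega(t)^q}.$$

This integral is finite exactly when $\sum_k\omega(2^k)^{-q}$ is finite.

**Remark 1.** A point $a$ belongs to $\mathcal F$ if and only if there are certificates with $\nu_n\to a$ and errors tending to zero. Given such certificates, (E2) forces $a\ge0$. By (E2) and (E3), a weak cluster point $x$ of $(x_n)$ is then feasible and satisfies $r(x)\le a$. Condition (E1) gives $\varphi_\infty(a)\ge0$. The converse is Theorem 1 below with $\omega=1$.

**Remark 2.** The level has to be allowed to move. Let $1\ge a_k\downarrow0$ with $a_k>0$, and let $C\subset\mathbb R^2$ be the closed convex hull of the points $(1-a_k,2^{-k-2}a_k)$. Take all objectives equal to $x_1$ and the constraint $x_2\le0$. Then $\mathbf 1\in\mathcal F$, and a certificate of level exactly $\mathbf 1$ and size at most $2^{k+1}$ has error at least $a_k/2$ by (E1). This can tend to zero arbitrarily slowly.

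We use Brouwer's fixed point theorem and the following case of Fan's minimax theorem [7]. If $B$ is a compact convex subset of a Hausdorff topological vector space, and a real function on $C\times B$ is convex in the first variable and continuous and affine in the second, then its values $\inf_C\max_B$ and $\max_B\inf_C$ coincide.

**Lemma 1.** Under (H), $\varphi_t\to\varphi_\infty$ uniformly on compact sets as $t\to\infty$.

*Proof.* Let $b>\sup_{t<\infty}\varphi_t(a)$ and $\nu=a+b\mathbf 1\ge0$. The sets

$$\{x\in C:f_j(x)-\nu_jg_j(x)+t\pi(x)\le0\text{ for all }j\}$$

are nonempty, weakly compact, and decreasing in $t$. A common point is feasible, so $\varphi_\infty(a)\le b$. This proves pointwise convergence, and Dini's theorem applies. □

## 3 Sequential conditions depending continuously on the level

In this section, (H) holds and $E\subset\mathcal F$ is nonempty and compact.

**Lemma 2.** Let $t\ge1$, $\eta>0$, and $D=\max_E(\varphi_{2t}-\varphi_t)$. There is a continuous family on $E$ with levels $\nu(a)=a+\varphi_t(a)\mathbf 1$, sizes at most $t$, and errors at most $4G(D+2\eta)$.

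*Proof.* Since $\nu(a)\ge0$, the function $F_a=\max_j(f_j-\nu_j(a)g_j)$ is convex. From $\varphi_t(\nu(a))=0$ we get

$$F_a(u)+t\pi(u)\ge0\qquad(u\in C).\tag{1}$$

Apply the minimax theorem on the weak\* compact set of pairs $(y,z^*)$ with $y\in\mathcal Y$, $z_i^*\in(Z_i^+)^*$, and $\|z_i^*\|\le t$. It gives a pair $(y_a,z_a^*)$ whose Lagrangian at level $\nu(a)$ is nonnegative on $C$. Since $\varphi_{2t}(\nu(a))\le D$, there is also $x_a\in C$ with $F_a(x_a)+2t\pi(x_a)\le G(D+\eta)$.

Choose a continuous partition of unity $(\vartheta_b)$ on $E$, indexed by finitely many $b\in E$, such that $|\nu(a)-\nu(b)|\le\eta$ whenever $\vartheta_b(a)>0$. Put

$$(x,y,z^*)(a)=\sum_b\vartheta_b(a)\,(x_b,y_b,z_b^*),\qquad \sigma=G(D+2\eta).$$

By convexity, $L_{\mathbf c(a)}\ge-G\eta$ on $C$, and $x=x(a)$ satisfies $F_a(x)+2t\pi(x)\le\sigma$. Subtracting (1) gives $t\pi(x)\le\sigma$. Hence (E1)–(E3) hold with $e=\sigma$.

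The positive terms among the $\langle z_i^*,h_i(x)\rangle$ add up to at most $t\pi(x)\le\sigma$. All the terms add up to at least $-G\eta-F_a(x)\ge-2\sigma$. Their absolute values therefore add up to at most $4\sigma$. □

**Lemma 3.** Let $D_k=\max_E(\varphi_{2^{k+1}}-\varphi_{2^k})$. Then $\sum_kD_k^s<\infty$. If $(P)$ is convex, then $\sum_kD_k^{(s+1)/2}<\infty$.

*Proof.* Fix $R>\max_E(\varphi_\infty-\varphi_1)$, so that $D_k<R$, and let $a_k\in E$ attain $D_k$. We ignore the indices with $D_k=0$.

The function $\varphi_{2^{k+1}}-\varphi_{2^k}$ is nonnegative, $2$-Lipschitz, and constant in the direction $\mathbf 1$. It is thus at least $D_k/2$ on the ball of $\mathbf 1^\perp$ with center $\operatorname{pr}a_k$ and radius $D_k/4$. All these balls lie in one ball $Q\subset\mathbf 1^\perp$. Hence $\sum_kD_k^s$ is at most a constant times $\int_Q(\varphi_\infty-\varphi_1)$.

If $(P)$ is convex, the sets $U_k=\{\varphi_{2^k}\le0\}$ are closed, convex, and decreasing. The point $v_k=a_k+\varphi_{2^k}(a_k)\mathbf 1$ lies in $U_k$ and has distance at least $D_k$ from $U_{k+1}$. So there is a unit vector $n_k$ with $\langle n_k,v-v_k\rangle\le-D_k$ for $v\in U_{k+1}$. The cap

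$$\{v:\ |v-v_k|\le R,\ \langle n_k,v-v_k\rangle>R-D_k\}$$

lies in the closed $R$-neighborhood of $U_k$ and misses that of $U_{k+1}$. These caps are therefore disjoint, and their union is bounded. The $k$th cap has height $D_k$ and base radius at least $\sqrt{RD_k}$, so its volume is at least a constant times $D_k^{(s+1)/2}$. □

**Theorem 1.** Assume (H). Let $q=(s+1)/2$ if $(P)$ is convex, and $q=s$ otherwise. If $\mathcal I_q(\omega)=\infty$, then $(P)$ admits the rate $\omega$.

*Proof.* Since $\sum D_k^q<\infty$ and $\sum\omega(2^k)^{-q}=\infty$, we have $D_k\,\omega(2^k)\to0$ along a subsequence. For these $k\ge1$, apply Lemma 2 with $t=2^k$ and $\eta=1/(k\,\omega(2^k))$. The levels converge uniformly by Lemma 1. □

**Remark 3.** Lemma 3 gives $\min_{n\le k<2n}D_k=o(n^{-1/q})$. Thus, for every small $\delta>0$, there is a continuous family with $e\le\delta$ and $\log M\le\delta^{-q}$, and its levels converge as $\delta\to0$. Without continuity, $k$ may be chosen separately for each $a\in E$. The increments of $\varphi_{2^k}(a)$ add up to less than $R$, so Lemma 2 for singletons then gives $\log M=O(1/\delta)$ uniformly on $E$.

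## 4 The optimal rate for a constrained convex vector minimization problem

The lower bounds come from a curve of levels along which each multiplier size, in turn, forces a large error. Every continuous family has to cross this curve. The next definition lists the data needed to build it.

**Definition 3.** A *chain* consists of

- a constant $\Gamma\ge1$ and numbers $d_k>0$ with $d_k/\Gamma\le d_{k+1}\le d_k$ for $k\in\mathbb N$;
- a set $W\subset\mathbb N$ with infinite complement and $\sum_{k\in W}d_k<\infty$;
- for each $k\notin W$, a segment $\Sigma_k\subset[0,\Gamma]^s$ and vectors $y^k\in[0,\Gamma]^s$ and $g^k\in[1/\Gamma,\Gamma]^s$.

We require that $\Sigma_k\cap\Sigma_{k+1}\ne\emptyset$ whenever $k,k+1\notin W$. We also require, for $k,l\notin W$, $v\in\Sigma_k$, and $v'\in\Sigma_l$, that

$$\Psi_{kl}(v,v'):=\sum_jy_j^kg_j^l(v_j'-v_j)\ \ge\ \begin{cases}d_k&\text{if }l\ge k+2,\\-\Gamma2^{k-l}d_l&\text{if }l\le k+1.\end{cases}\tag{2}$$

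Since $\Psi_{kl}$ is affine, it suffices to check (2) at the endpoints of the segments. The indices in $W$ will let the curve pass between segments that do not meet.

**Lemma 4.** Suppose that a chain satisfies $\inf_kd_k\,\omega(2^k)>0$. Let $(f,g,h)$ be the coordinate maps of $\mathbb R^s\times\mathbb R^s\times\mathbb R$. There is a compact convex set $C$ in this space such that $(P)$, with the single constraint $h\le0$, satisfies (H) and obstructs the rate $\omega$. Moreover, $g(C)$ lies in the closed convex hull of the $g^k$.

*Proof.* Put $\kappa=1/(8s\Gamma^3)$ and $\xi_m=\sum_{k\in W,\,k<m}d_k$. For $l\notin W$, $v'\in\Sigma_l$, and $m\in\mathbb N$, let $P(l,v',m)$ be the point with coordinates

$$f_j=(v'_j+\xi_m)g_j^l,\qquad g_j=g_j^l,\qquad h=\kappa(2^{-l}d_l+2^{-m}d_m).$$

Let $C$ be the closed convex hull of these points. It is compact, and $\min_Ch=0$. Hence (H) holds.

*Claim.* There is $c>0$ with the following property. If a certificate $(\nu,x,y,\lambda)$ has $2^k\le M<2^{k+1}$, and if either $k\in W$, or $k\notin W$ and $\nu\in\Sigma_k+\mathbb R\mathbf 1$, then its error satisfies $e\ge c\,d_k$.

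The error is continuous in $x$, so we may assume that $x$ is a finite convex combination of points $P(l,v',m)$. Write $\mathbb E$ and $\mathbb P$ for expectation and probability with respect to its coefficients. Conditions (E3) and (E4) give $Mh(x)\le e$, whence

$$\mathbb E\big(2^{k-l}d_l+2^{k-m}d_m\big)\le e/\kappa.\tag{3}$$

Suppose first that $k\in W$. By (3), $d_k\mathbb P(m>k)\ge d_k-e/\kappa$. Form $x'\in C$ by replacing each $m$ with $\min\{m,k\}$. This leaves $g$ unchanged, lowers every $f_j$ by at least $d_k\mathbb P(m>k)/\Gamma$, and raises $h$ by at most $\kappa2^{-k}d_k$. Since $L_{\mathbf c}(x)\le2e$, we obtain

$$-e\le L_{\mathbf c}(x')\le2e-(d_k-e/\kappa)/\Gamma+2\kappa d_k.$$

As $2\kappa\le1/(2\Gamma)$, the claim follows in this case.

Now let $k\notin W$, and write $\nu=v+(\xi_k+\tau)\mathbf 1$ with $v\in\Sigma_k$. Testing (E1) at $P(k,v,k)$ gives $\tau\langle y,g^k\rangle\le e+4\kappa d_k$, so that

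$$\tau\le\Gamma(e+4\kappa d_k).\tag{4}$$

Multiplying (E2) by $y_j^k$ and summing over $j$ gives

$$s\Gamma e\ge\mathbb E\big[\Psi_{kl}(v,v')+(\xi_m-\xi_k-\tau)\langle y^k,g^l\rangle\big].$$

For all $l\notin W$ and all $m$, we have

$$\Psi_{kl}\ge d_k-3\Gamma2^{k-l}d_l,\qquad \xi_m-\xi_k\ge-2^{k-m}d_m,\qquad 0\le\langle y^k,g^l\rangle\le s\Gamma^2.$$

The first inequality follows from (2), since $d_k\le2\Gamma2^{k-l}d_l$ for $l\le k+1$. The second holds because $\xi_k-\xi_m\le(k-m)d_m$ for $m<k$. With (3) and (4), these inequalities yield

$$s\Gamma e\ge d_k-(3\Gamma+s\Gamma^2)e/\kappa-s\Gamma^3e-d_k/2,$$

which proves the claim.

Next, choose a bounded continuous curve $\Theta:[0,\infty)\to\mathbf 1^\perp$ with $\Theta([k,k+1])\subset\operatorname{pr}\Sigma_k$ for $k\notin W$. To do so, let $\Theta(k)$ be the projection of a point common to those of $\Sigma_{k-1},\Sigma_k$ that are defined, or $0$ if neither is, and interpolate linearly. Let $Q\subset\mathbf 1^\perp$ be the closed ball with center $0$ and radius $1+\sup|\Theta|$, and put

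$$E=\{b+\varphi_\infty(b)\mathbf 1:b\in Q\}\subset\mathcal F.$$

Consider a continuous family on $E$ with $|\nu(a)-a|\le1$, and regard it as a function of $b\in Q$. Then $|b-\operatorname{pr}\nu(b)|\le1$. With $T=\max_Q\log_2M$, the continuous map

$$(b,\tau)\longmapsto\big(b-\operatorname{pr}\nu(b)+\Theta(\tau),\ \log_2M(b)\big)$$

sends $Q\times[0,T]$ into itself, so it has a fixed point. There $M(b)=2^\tau$ and $\operatorname{pr}\nu(b)=\Theta(\tau)$. The claim applies with $k=\lfloor\tau\rfloor$ and gives $e\,\omega(M)\ge c\,d_k\,\omega(2^k)$. □

Our chains are built from the following *layered walk*. Let $\Pi\subset[0,1]^{s-1}$ be a box with a corner at $0$. Let $\rho_0,\rho_1,\dots$ be a finite or infinite sequence with $\rho_r/2\le\rho_{r+1}\le\rho_r$, such that every side of $\Pi$ is a positive integer multiple of every $\rho_r$. Layer $r$ is the grid $\Pi\cap\rho_r\mathbb Z^{s-1}$, placed at height $\sum_{i<r}\rho_i^2$.

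From any corner of a grid there is a nearest-neighbor path that visits each point once and ends at a corner. This follows by induction on the dimension, running through the slices in alternating directions. Traverse the layers in order by such paths, starting each at the corner where the previous one ended.

Let $b_k\in\Pi$ be the $k$th point visited, $w_k$ its height, and $\delta_k$ the squared mesh of its layer. *Step* $k$ joins points $k$ and $k+1$. Put

$$m_k=\tfrac12(b_k+b_{k+1}),\qquad \ell_k(i)=w_i+|b_i-m_k|^2.$$

**Lemma 5.** For any steps $k,l$ and any $i\in\{k,k+1\}$ and $i'\in\{l,l+1\}$,

$$\ell_k(i')-\ell_k(i)\ge\begin{cases}\delta_k/4&\text{if }l\ge k+2,\\-8\cdot2^{k-l}\delta_l&\text{if }l\le k+1.\end{cases}$$

*Proof.* Let $l\ge k+2$. If step $k$ stays in one layer, then $\ell_k(i)=w_k+\delta_k/4$. The remaining points of that layer have squared distance at least $\delta_k$ from $m_k$, and later layers have height at least $w_k+\delta_k$. Thus $\ell_k(i')\ge w_k+\delta_k$. If step $k$ changes layers, then $m_k=b_k=b_{k+1}$ and $\ell_k(i)\le w_{k+1}$. The same reasoning gives $\ell_k(i')\ge w_{k+1}+\delta_{k+1}$, and $\delta_{k+1}\ge\delta_k/4$.

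In all cases, $\ell_k(i')-\ell_k(i)\ge w_l-w_k-\delta_k$. For $l\le k$, this is at least $-(k-l+1)\delta_l\ge-2^{k-l}\delta_l$. For $l=k+1$, it is at least $-4\delta_l$. □

We can now settle the convex case.

**Theorem 2.** Let $s\ge2$. Every convex problem with $s$ objectives satisfying (H) admits the rate $\omega$ if and only if $\mathcal I_{(s+1)/2}(\omega)=\infty$. If this integral is finite, there is a compact convex set $C\subset\mathbb R^{s+1}$ such that the problem

$$\min\,(x_1,\dots,x_s)\quad\text{subject to}\quad x\in C,\quad x_{s+1}\le0$$

satisfies (H) and obstructs the rate $\omega$.

*Proof.* Sufficiency is Theorem 1. Suppose that $\sum_k\omega(2^k)^{-(s+1)/2}<\infty$. Take the layered walk with $\Pi=[0,1]^{s-1}$ and $\rho_r=1/n_r$, where $n_0=1$, $k_0=0$, and

$$k_{r+1}=k_r+(n_r+1)^{s-1},\qquad n_{r+1}=\min\big\{2n_r,\ \lfloor\omega(2^{k_{r+1}})^{1/2}\rfloor\big\}.$$

Thus $k_r$ is the first index of layer $r$. By induction, $n_r^2\le\omega(2^{k_r})$ and $n_r\le n_{r+1}\le2n_r$. In particular, $\delta_k\,\omega(2^k)\ge1$.

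We check that the heights are bounded, that is, $\sum_rn_r^{-2}<\infty$. The indices with $n_{r+1}=2n_r$ contribute at most $\sum_{i\ge0}4^{-i}$. If $n_{r+1}<2n_r$, then $\omega(2^k)<4n_r^2$ throughout layer $r$, and so

$$\sum_{k_r\le k<k_{r+1}}\omega(2^k)^{-(s+1)/2}\ge n_r^{s-1}(2n_r)^{-s-1}=2^{-s-1}n_r^{-2}.$$

These indices therefore also contribute a finite amount.

Now put $W=\emptyset$, $d_k=\delta_k/4$, $g^k=\mathbf 1$, and

$$v_i=\big(b_i,\ w_i+|\mathbf 1-b_i|^2\big),\qquad\Sigma_k=[v_k,v_{k+1}],\qquad y^k=\big(2(\mathbf 1-m_k),\ 1\big).$$

Then $\Psi_{kl}(v_i,v_{i'})=\ell_k(i')-\ell_k(i)$. By Lemma 5, these data form a chain for large $\Gamma$. Apply Lemma 4 and delete the constant coordinates $g_j$. □

## 5 Application to multiobjective fractional programming problems

A variable denominator allows chains in which $d_k$ decreases more slowly. We obtain them from a region that contains many ordered copies of itself. A copy with scale factor $\chi$ has room for a fraction of order $\chi^{3/2}$ of a layered walk, so $N$ copies give a gain when $N\chi^{3/2}>1$.

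Let $A=10^5$ and $B=10^4$. For $\zeta=(t,w,\alpha,\beta)$, $\zeta'=(t',w',\alpha',\beta')$, and $\theta\ge0$, set

$$\Phi_\theta(\zeta,\zeta')=w'-w+(\alpha+\beta'+\theta\alpha\beta')(t'-t),$$

$$\mathcal R=\{\zeta:\ 0\le t\le A,\ 0\le w\le B,\ |\alpha+t|\le2,\ |\beta-t|\le2\}.$$

**Lemma 6.** There are an integer $N$ and numbers $\chi,\kappa,\eta,\theta_0\in(0,1)$ with $N\chi^{3/2}>1$, and, for $0\le\theta\le\theta_0$, affine maps $T_\theta^1,\dots,T_\theta^{N+1}:\mathcal R\to\mathcal R$, such that for all $\zeta,\zeta'\in\mathcal R$:

- (a) $\Phi_\theta(T^i_\theta\zeta,T^i_\theta\zeta')=\chi^i_\theta\,\Phi_{\kappa\theta}(\zeta,\zeta')$, with constants $\chi^i_\theta\in[\chi,1]$;
- (b) $\Phi_\theta(T^i_\theta\zeta,T^j_\theta\zeta')\ge\eta$ whenever $i<j$;
- (c) each map acts separately on $(t,w)$, on $\alpha$, and on $\beta$.

*Proof.* Let $\mu=1/8$ and $K=1+\mu$. Take $\rho>0$ with $6K\rho A<\mu^2/2$. Then $\rho B\le1$ and $\kappa:=K\rho<1$.

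*The maps.* Given $(t_0,w_0,\alpha_0,\beta_0)$, put $m=\alpha_0+\beta_0+\theta\alpha_0\beta_0$, and define $T_\theta\zeta=(\hat t,\hat w,\hat\alpha,\hat\beta)$ by

$$\begin{aligned}\hat t&=t_0+\rho t,&\hat w&=w_0-m\rho t+K\rho^2(1+\theta m)w,\\ \hat\alpha&=\alpha_0+K\rho(1+\theta\alpha_0)\alpha,\qquad&\hat\beta&=\beta_0+K\rho(1+\theta\beta_0)\beta.\end{aligned}$$

This map has property (c). Since $(1+\theta\alpha_0)(1+\theta\beta_0)=1+\theta m$, we have

$$\hat\alpha+\hat\beta'+\theta\hat\alpha\hat\beta'=m+K\rho(1+\theta m)(\alpha+\beta'+\kappa\theta\alpha\beta').$$

Hence the identity in (a) holds with the factor $K\rho^2(1+\theta m)$.

*Their position.* Let $\psi(w)=\operatorname{dist}(w,2\mathbb Z)$. For $j=0,\dots,B-1$, consider the strip

$$0<t<A,\qquad j+\mu^2<w<j+1-\mu^2.$$

On it, $\psi$ has slope $\sigma=(-1)^j$, and we use the coordinates $t$ and $v=w-\sigma\mu t$. A *cell* is a subset of a strip that, in these coordinates, has the form

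$$[t_0,t_0+\rho A]\times[v_0,v_0+K\rho^2B],\qquad t_0\in\rho(A+108)\mathbb Z,\quad v_0\in K\rho^2(B+20)\mathbb Z.$$

Order the cells by $j$, then by $v_0$, then by $t_0$. To each cell attach the maps $T_\theta$ with

$$w_0=v_0+\sigma\mu t_0,\qquad\beta_0=t_0+\psi(w_0),\qquad\alpha_0=-\beta_0-\sigma\mu.$$

For $\theta=0$ and $\zeta\in\mathcal R$, the point $(\hat t,\hat w)$ lies in the cell, and

$$\begin{aligned}\hat\beta-\hat t-\psi(\hat w)&=K\rho(\beta-t)-\sigma K\rho^2w,\\ \hat\alpha+\hat t+\psi(\hat w)+\sigma\mu&=K\rho(\alpha+t)+\sigma K\rho^2w.\end{aligned}\tag{5}$$

Both right-hand sides have absolute value at most $3K\rho$. Since $0\le\psi\le1$, the image $T_0\mathcal R$ lies in the interior of $\mathcal R$.

*Positivity of $\Phi_0$.* Take one point in the image attached to a cell and a second point in the image attached to a later cell. Let $\Delta$ denote the second value minus the first, let $\tau=|\Delta t|\le A$, and let $\sigma$ refer to the first cell. By (5),

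$$\Phi_0\ge\Phi^*-6K\rho\tau,\qquad \Phi^*:=\Delta w+(\Delta\psi-\sigma\mu)\Delta t+\tau^2.$$

In particular, $\Phi_0>0$ whenever $\Phi^*\ge\mu^2/2$.

If the strips differ, then $\Delta w\ge2\mu^2$ and $|\Delta\psi|\le\min\{1,\Delta w\}\le\sqrt{\Delta w}$. Therefore

$$\Phi^*\ge\Delta w-\tfrac14(\sqrt{\Delta w}+\mu)^2\ge\tfrac12(\Delta w-\mu^2)\ge\mu^2/2.$$

Within one strip, $\Delta\psi=\sigma\Delta w$, and so

$$\Phi^*=\Delta v\,(1+\sigma\Delta t)+K\tau^2.$$

If the two cells have different $v_0$, then $20K\rho^2\le\Delta v\le1+\mu\tau$, and there are three cases.

- For $\tau\le1/2$, we have $\Phi_0\ge K(10\rho^2+\tau^2-6\rho\tau)\ge K\rho^2$.
- For $1/2\le\tau\le1$, we have $\Phi^*\ge1/4$.
- For $\tau\ge1$, we have $\Phi^*\ge(1+\mu\tau)(1-\tau)+K\tau^2\ge1$.

If they have the same $v_0$, then $|\Delta v|\le K\rho^2B$ and $\tau\ge108\rho$. Using $\rho B\le1$, we get

$$\Phi_0\ge K\big(\tau(\tau-7\rho)-\rho^2B\big)\ge K\rho^2(108\cdot101-10^4)>0.$$

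*Counting.* Let $N+1$ be the number of cells. The change of coordinates preserves area, so $NK\rho^3(A+108)(B+20)\to(1-2\mu^2)AB$ as $\rho\to0$. Consequently,

$$N(K\rho^2)^{3/2}\longrightarrow\sqrt{\frac98}\cdot\frac{31}{32}\cdot\frac{A}{A+108}\cdot\frac{B}{B+20}>1.02.$$

Fix a small $\rho$ and a number $\chi<K\rho^2$ with $N\chi^{3/2}>1$. There are finitely many maps, they depend continuously on $\theta$, and $\mathcal R$ is compact. Hence the inclusions in $\mathcal R$, the bounds in (a), and (b) for some $\eta>0$ persist for all small $\theta\ge0$. □

**Theorem 3.** There is an absolute constant $\gamma>0$ with the following property. For every $s\ge2$ and $0<\epsilon_0\le1/2$, there is a compact convex set $C\subset\mathbb R^{s+2}$, on which $|x_{s+1}-1|\le\epsilon_0$, such that the problem

$$\min\Big(\frac{x_1}{x_{s+1}},\,x_2,\dots,x_s\Big)\quad\text{subject to}\quad x\in C,\quad x_{s+2}\le0$$

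satisfies (H) and obstructs the rate $\omega(t)=(1+\log t)^{1/q}$, where $q=\frac{s+1}2+\gamma$.

*Proof.* Take the constants of Lemma 6. Choose an integer $J\ge1$ such that $\chi_1:=\chi^{J+1}$ satisfies $N^J\chi_1^{3/2}\ge2$. Choose an integer $\Lambda\ge2$ with $\Lambda^2>N^J$ and $\Lambda^2\eta\chi_1\ge1$, and put $\gamma=1/(2\log_2\Lambda)$. None of these choices depends on $s$ or $\epsilon_0$. Fix $\theta\in(0,\theta_0]$ with $\theta(A+2)\le\epsilon_0$.

*Iterating the maps.* For a word $u=i_1\dots i_D$ in the letters $1,\dots,N+1$, put

$$T_u=T^{i_1}_\theta\circ T^{i_2}_{\kappa\theta}\circ\dots\circ T^{i_D}_{\kappa^{D-1}\theta}.$$

*Generation* $n\ge1$ consists of the $N^{Jn}$ words formed by $n$ letters $N+1$ followed by $Jn$ letters from $\{1,\dots,N\}$. None of these words is a prefix of another. Order them lexicographically, so that generation $n$ precedes generation $n+1$. For $u$ in generation $n$, any later word $u'$, and $\zeta,\zeta'\in\mathcal R$, Lemma 6 gives

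$$\Phi_\theta(T_u\zeta,T_u\zeta')=\chi_u\,\Phi_{\kappa^D\theta}(\zeta,\zeta'),\qquad\Lambda^{-2n}\le\chi_1^n\le\chi_u\le1,\tag{6}$$

$$\Phi_\theta(T_u\zeta,T_{u'}\zeta')\ge\eta\chi_1^n\ge\Lambda^{-2n}.\tag{7}$$

For (7), apply (a) to the common prefix and (b) to the first differing letter.

*The chain.* For $u$ in generation $n$, let $N_u=\lfloor\sqrt{\chi_u}\,\Lambda^n\rfloor$. Then $N_u\ge1$ and $N_u\ge\frac12\chi_1^{n/2}\Lambda^n$. Take a layered walk with $N_u^2$ layers of mesh $\Lambda^{-n}$ in the box

$$[0,N_u\Lambda^{-n}]\times[0,1]^{s-2}.$$

List the steps of all these walks, following the order of the words. Before each walk of generation $n$, insert $\lceil2n\log_2\Lambda\rceil$ extra entries. Index the resulting list by $\mathbb N$, and let $W$ be the set of indices of the extra entries. The endpoints of step $k$ are again numbered $k$ and $k+1$.

For all indices belonging to generation $n$, including the extra ones, put $d_k=\frac\theta4\Lambda^{-2n}$. Since $\Lambda^2>N^J$, we have $\sum_{k\in W}d_k<\infty$.

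Write $b=(b',b'')\in\mathbb R\times\mathbb R^{s-2}$, the second part being absent when $s=2$. For a step $k$ in the walk of $u$ and $i\in\{k,k+1\}$, put

$$\zeta_{k,i}=(\hat t_i,\hat w_i,\alpha_k,\beta_k):=T_u\Big(\frac{b_i'}{\sqrt{\chi_u}},\ \frac{w_i+(b_i')^2}{\chi_u},\ -\frac{2m_k'}{\sqrt{\chi_u}},\ 0\Big).$$

The argument of $T_u$ lies in $[0,1]\times[0,2]\times[-2,0]\times\{0\}\subset\mathcal R$. By (c), the first two coordinates of $\zeta_{k,i}$ depend only on $i$, and the last two only on $k$. Define $\Sigma_k=[v_k,v_{k+1}]$ and

$$\begin{aligned}v_i&=\big(\hat t_i,\ A-\hat t_i+\theta(\hat w_i+|\mathbf 1-b_i''|^2),\ b_i''\big),\\ y^k&=\big(1+\theta\alpha_k,\ 1,\ 2\theta(\mathbf 1-m_k'')\big),\\ g^k&=(1+\theta\beta_k,\ 1,\dots,1).\end{aligned}$$

These vectors are nonnegative and uniformly bounded, and $|g_1^k-1|\le\epsilon_0$. For endpoints $i$ of step $k$ and $i'$ of step $l$, direct expansion gives

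$$\Psi_{kl}(v_i,v_{i'})=\theta\Big(\Phi_\theta(\zeta_{k,i},\zeta_{l,i'})+|b_{i'}''-m_k''|^2-|b_i''-m_k''|^2\Big).\tag{8}$$

We verify (2) for $k$ in generation $n$ and a large constant $\Gamma$.

- If $l$ lies in the same walk, then by (6) the expression (8) equals $\theta(\ell_k(i')-\ell_k(i))$. Lemma 5 applies.
- If $l$ lies in a later walk, then by (7) the expression (8) is at least $\theta(\Lambda^{-2n}-\frac14\Lambda^{-2n})\ge d_k$.
- If $l$ lies in an earlier walk, then $k-l\ge2n\log_2\Lambda$, so $2^{k-l}d_l\ge\theta/4$. Since $\Psi_{kl}$ is uniformly bounded, (2) holds.

Thus we have a chain.

*Decay of $d_k$.* The walk of $u$ has $N_u^2(N_u+1)(\Lambda^n+1)^{s-2}-1\ge N_u^3\Lambda^{n(s-2)}$ steps. The number of indices in generation $n$ is therefore at least

$$\tfrac18N^{Jn}\chi_1^{3n/2}\Lambda^{n(s+1)}\ge\tfrac18\,2^n\Lambda^{n(s+1)}=\tfrac18\Lambda^{2nq}.$$

An index $k$ in generation $n\ge2$ thus satisfies $k\ge\frac18\Lambda^{2(n-1)q}$. It follows that $d_k\ge c\,(k+1)^{-1/q}$ for some $c>0$ and all $k$, that is, $\inf_kd_k\,\omega(2^k)>0$. Apply Lemma 4 and delete the constant coordinates $g_2,\dots,g_s$. □

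**Example 1.** Let $s=2$ and $b\ge0$, and take

$$\omega_b(t)=(1+\log t)^{2/3}\big(1+\log(1+\log t)\big)^b.$$

By Theorem 2, all convex bi-objective problems satisfying (H) admit the rate $\omega_b$ exactly when $b\le2/3$. By Theorem 3, a problem in $\mathbb R^4$ with objectives $(x_1/x_3,\,x_2)$ fails to admit even $\omega_0$.

In terms of a prescribed small error $\delta$, every point of the obstructing set $E$ of this fractional problem has a certificate with $\log M=O(1/\delta)$, by Remark 3. Yet every continuous family on $E$ with errors at most $\delta$ and $|\nu(a)-a|\le1$ contains a certificate with $\log M\ge c\,\delta^{-3/2-\gamma}$.

## 6 Conclusion

Under (H), sequential optimality conditions can be made continuous along compact parts of the weak Pareto frontier, with an error controlled by the size of the multipliers. For convex problems, the rates that are always attainable are described exactly by an integral test with exponent $(s+1)/2$. For fractional problems, the critical exponent is at least $(s+1)/2+\gamma$ and at most $s$, so Dinkelbach's transformation preserves the form of the conditions but not their optimal rate. The exact fractional exponent remains open, already for two objectives.
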